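# Fused Douglas–Rachford: A Sharp Memory Threshold for Streaming Bilinear Layers

Claude

*Autonomous unpublished manuscript*

## Abstract

Projection-based learning duplicates the variables of a linear layer with $n$ inputs, $K$ outputs and batch size $B$, at a cost of order $KBn$ numbers. The $\mathcal P$Torch framework removes these copies for cyclic projections and leaves the Douglas–Rachford case open. We determine how far such fusion can go for a layer that reads each message from its neighbors once, has bounded iterates, and is allowed an inverse-polynomial error $\varepsilon$ per iteration. Let $\beta$ be the relaxation parameter and let $\tau$ bound the Lagrange multipliers of the bilinear projections. For fixed $\tau<1-\beta/2$, a list of $O(\log(1/\varepsilon))$ matrices replaces the copies. For $\tau\ge1-\beta/2$ and at least $\min\{K,n\}$ iterations, every implementation needs $\Omega(KBn\log(1/\varepsilon))$ bits in the worst case, even if it is randomized and reports only the final weights. Our upper and lower bounds agree up to absolute constants on both sides of the threshold whenever $B\ge\min\{K,n\}$.

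## 1 Introduction

Projection-based learning trains a network by searching for a point that satisfies many local constraints [1, 2, 3]. A linear layer contributes one constraint $z=w^\top h$ for each pair of an output neuron and a sample. Each constraint receives private copies of $w$ and $h$, so that all projections can be computed independently. These copies are a principal obstacle to scaling the approach.

Jambé, Quan and Patrinos [1] avoid them by fusing the bilinear projection with the averaging step that follows it. This works for cyclic projections. However, the earlier frameworks rely on the Douglas–Rachford (DR) method, which was often more accurate than alternating projections in the experiments of [3]. The failure of fusion to extend directly to DR is listed as an open problem in [1, §6]. There are two obstacles.

O1. **The copies are never reset.** Averaging makes all copies equal, after which they can be discarded. DR retains their differences from one iteration to the next.

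O2. **A missing formula is not a lower bound.** The copies are generated by far fewer numbers than they contain, so some other compression might succeed.

> How much memory must a linear layer carry between Douglas–Rachford iterations?

**Contributions** We study $T$ iterations with relaxation $\beta\in(0,2]$. The layer reads each message once, its iterates are polynomially bounded, and its multipliers lie in $[-\tau,\tau]$. Each iteration may incur an error $\varepsilon$ that is inverse polynomial or smaller. Section 2 makes these assumptions precise. Define

$$
\rho:=\max\Big\{\Big|1-\frac{\beta}{1-\tau}\Big|,\ \Big|1-\frac{\beta}{1+\tau}\Big|\Big\},\qquad
m:=\begin{cases}\dfrac{\log(1/\varepsilon)}{\log(1/\rho)}&\text{if }\rho<1,\\[2mm] \infty&\text{otherwise.}\end{cases}\tag{1}
$$

Note that $\rho<1$ exactly when $\tau<1-\beta/2$.

1. **A fused DR algorithm.** For $\rho<1$, we run DR with $O(m)$ matrices and never form the copies (Theorem 3.1).

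2. **An unconditional lower bound.** For $K,B\ge2$ and $T\ge6$, every implementation needs
$$\Omega\big(B(K+n)\min\{T,m,K,n\}\log(1/\varepsilon)\big)$$
bits (Theorem 4.1). There is no restriction on its representation or its running time.

3. **A sharp threshold.** The lower bound is attained when $B\ge\min\{K,n\}$ (Corollary 5.1). For standard DR with $K=B=T=n$ and suitable inverse-polynomial $\varepsilon$, the optimal memory is $\Theta(n^2\log^2n)$ bits for each fixed $\tau<1/2$. At $\tau=1/2$ it is $\Theta(n^3\log n)$ bits.

### 1.1 Related work

**Projection-based learning** The splitting of a layer into bilinear constraints is due to Elser [2], and the projection onto one such constraint is analyzed in [2, 4]. The DR implementations in [2, 3] store all $\Theta(KBn)$ variables. To our knowledge, no smaller fused DR implementation and no memory lower bound for this layer were known. Our averaging formulas extend those of [1, §3.2] from one term to many. Keeping a short history in place of a large object is familiar from limited-memory quasi-Newton methods [5].

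**Memory of optimization methods** The closest lower bounds concern lifting. Extending a result of Ryu [6], Malitsky and Tam [7] show that a frugal resolvent splitting for $d\ge2$ arbitrary maximally monotone operators needs $d-1$ copies of the variable. That model treats the resolvents as black boxes and allows only linear operations between them. It therefore does not rule out compression that exploits bilinear structure. Memory–query trade-offs for convex optimization [8] concern solving a problem through an oracle, whereas we bound the cost of running a given method.

**Inexact splitting and streaming** Allowing an error in every DR iteration is classical [9]. The inequality $\tau<1-\beta/2$ has the same form as the hypoconvexity restriction on the stepsize in the descent theorem of Themelis and Patrinos [10, Thm. 4.1]. Here it governs memory. Our final counting step is the standard augmented-indexing argument [11, 12]. The new work is in writing data into the DR state, protecting it from errors, and reading it back.

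## 2 A linear layer as a streaming problem

### 2.1 Intuitive description

In each iteration, a layer reports reflected inputs and outputs to its neighbors. It then receives proposed values in return. Every pair of a neuron and a sample adds the proposal to its private copies, after scaling their old contents by factors that depend on its own multiplier.

If these factors are smaller than one in modulus, old proposals fade and a short history suffices. If a factor has modulus one, the copies behave as a storage device.

### 2.2 Mathematical description

For $k\le K$ and $b\le B$, the *cell* $x_{kb}=(h_{kb},w_{kb},z_{kb})\in\mathbb R^n\times\mathbb R^n\times\mathbb R$ is subject to the constraint
$$A=\{(h,w,z):z=w^\top h\}.$$
All norms are Euclidean unless marked otherwise. We write $W(x)$ for the weight matrix with rows $\frac1B\sum_bw_{kb}$.

The second constraint set contains the consensus constraints and the constraints adjacent to the layer. Its projection returns cells of the form $(g_b,v_k,\zeta_{kb})$, where $v_k$ averages the weight copies. The *message* $\mu=(G,Z)=((g_b)_b,(\zeta_{kb})_{kb})$ is determined by the rest of the network. With $\tilde x_{kb}=\Pi_A(x_{kb})$, one relaxed DR iteration is

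$$
v_k=\frac1B\sum_b(2\tilde w_{kb}-w_{kb}),\qquad
\Phi(x,\mu)_{kb}=x_{kb}+\beta\big((g_b,v_k,\zeta_{kb})-\tilde x_{kb}\big).\tag{2}
$$

The layer's *report* to its neighbors consists of the vectors $\frac1K\sum_k(2\tilde h_{kb}-h_{kb})$ and the scalars $2\tilde z_{kb}-z_{kb}$. Standard DR has $\beta=1$. Appendix B shows that swapping the two sets gives the same recursion, and that the message sequences we use can come from a fixed constraint set.

For a cell $(h,w,z)$, put $u^\pm=h\pm w$ and
$$
\phi(t)=t+\frac{\|u^+\|^2}{4(1-t)^2}-\frac{\|u^-\|^2}{4(1+t)^2},\qquad |t|<1.\tag{3}
$$
Then $\phi(0)=w^\top h$ and $\phi'\ge1$. If $\phi(t)=z$ has a solution, we call it the *multiplier* of the cell. The following description is known [2, 4], and Appendix A includes its short proof.

**Lemma 2.1.** *A cell with multiplier $t$ has a unique projection onto $A$. It satisfies*
$$\tilde h=h+t\tilde w,\qquad \tilde w=w+t\tilde h,\qquad \tilde z=z-t,\qquad \tilde u^\pm=\frac{u^\pm}{1\mp t}.$$

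Thus (2) updates each cell by
$$
u^\pm\leftarrow\lambda_\pm(t)u^\pm+\beta(g_b\pm v_k),\qquad z\leftarrow z+\beta(\zeta_{kb}-z+t),\qquad \lambda_\pm(t):=1-\frac{\beta}{1\mp t}.\tag{4}
$$
The number $\rho$ in (1) is the maximum of $|\lambda_\pm(t)|$ over $|t|\le\tau$. Since $(1+\tau)\lambda_-(\tau)-(1-\tau)\lambda_+(\tau)=2\tau$, we have
$$\rho\ge\tau.\tag{5}$$

**Standing assumptions** Let $\beta\in(0,2]$ and $\tau\in(0,1)$, and fix a scale $P$ and an accuracy $\varepsilon$ with
$$
P\ge\max\Big\{100,\,n,\,K,\,B,\,T,\,\frac2\beta,\,\frac1\tau,\,\frac1{1-\tau}\Big\},\qquad 0<\varepsilon\le P^{-C_0}.\tag{6}
$$
Here $C_0$ is a sufficiently large absolute constant. By (5), $m\ge C_0$. The symbols $O,\Omega,\Theta$ hide absolute constants. We write $O_P(\delta)$ for a quantity of norm at most $P^c\delta$, where $c$ is absolute and does not depend on $C_0$.

**Definition 2.2.** An *input* consists of a forward-pass state $x^0_{kb}=(h_b,w_k,w_k^\top h_b)$ and messages $\mu^0,\dots,\mu^{T-1}$. An *$\varepsilon$-orbit* of the input is a sequence $x^0,\dots,x^T$ with
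$$\|x^{s+1}_{kb}-\Phi(x^s,\mu^s)_{kb}\|\le\varepsilon\qquad\text{for all }k,b\text{ and }s<T.$$
The input is *regular* if the following two conditions hold.

- All messages satisfy $\|(g_b^s,\zeta_{kb}^s)\|\le P$.
- On every $\varepsilon$-orbit, each cell of $x^0,\dots,x^{T-1}$ has norm at most $P$ and a multiplier in $[-\tau,\tau]$.

**Definition 2.3.** An *$M$-bit implementation* reads $(x^0,\mu^0)$ and then the remaining messages in order. It retains at most $M$ bits between iterations. It may compute without restriction within an iteration, and it knows the parameters, the iteration number and a random string independent of the input. Finally, it outputs a matrix $\widehat W$.

On every regular input, the following must hold with probability at least $2/3$: for some $\varepsilon$-orbit, each row of $\widehat W$ is within $\varepsilon$ of the corresponding row of $W(x^T)$. We denote the least possible $M$ by $M^\star$.

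This requirement is weak, because the implementation may choose its errors so as to save memory. The exact orbit is an $\varepsilon$-orbit, so our lower bound also covers implementations that approximate the exact final weights.

## 3 The fused Douglas–Rachford algorithm

### 3.1 Fusing the iterates

We address O1 by storing the matrix $z$ and a list of *records* $(G^r,V^r,\alpha^{+,r},\alpha^{-,r})$. The matrices in a record have sizes $B\times n$, $K\times n$, $K\times B$ and $K\times B$. The list represents the copies
$$
u^\pm_{kb}=\sum_r\alpha_{kb}^{\pm,r}\,(g_b^r\pm v_k^r).\tag{7}
$$
A forward-pass state needs one record. By (4), an iteration rescales the coefficients and appends one more.

**Derivation** The multipliers depend on the copies only through
$$
\|u^\pm_{kb}\|^2=\sum_{r,r'}\alpha^{\pm,r}_{kb}\alpha^{\pm,r'}_{kb}\Big(\langle g_b^r,g_b^{r'}\rangle+\langle v_k^r,v_k^{r'}\rangle\pm2\langle v_k^r,g_b^{r'}\rangle\Big).\tag{8}
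$$
Each pair $(r,r')$ requires one matrix product, namely $V^r(G^{r'})^\top$.

Reflection multiplies $u^\pm$ by $(1\pm t)/(1\mp t)$. Define, entrywise,
$$\Gamma^{\pm,r}=\frac{1\pm t}{1\mp t}\,\alpha^{\pm,r},\qquad \Sigma^r=\frac{\Gamma^{+,r}+\Gamma^{-,r}}2,\qquad \Delta^r=\frac{\Gamma^{+,r}-\Gamma^{-,r}}2.$$
The averages of the reflected weights and inputs are then the rows of
$$
V=\frac1B\sum_r\big[\Delta^rG^r+\operatorname{diag}(\Sigma^r\mathbf 1)V^r\big],\qquad
\overline H=\frac1K\sum_r\big[(\Delta^r)^\top V^r+\operatorname{diag}((\Sigma^r)^\top\mathbf 1)G^r\big].\tag{9}
$$
The formula for $V$, with $\alpha$ in place of $\Gamma$, also gives $W(x)$.

### 3.2 Truncating the history

**Algorithm 1** Fused DR with window $\ell$

Start with $z_{kb}=w_k^\top h_b$ and the record $((h_b)_b,(w_k)_k,1,1)$. In each iteration:

1. Evaluate (8) and solve $\phi(t_{kb})=z_{kb}$ in every cell.
2. Evaluate (9), report $\overline H$ and $z-2t$, and receive $(G,Z)$.
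3. Multiply each $\alpha^{\pm,r}$ entrywise by $\lambda_\pm(t)$, and set $z\leftarrow z+\beta(Z-z+t)$.
4. Append $(G,V,\beta,\beta)$. If there are more than $\ell$ records, delete the oldest.
5. Round every stored number toward zero to a multiple of $\varepsilon^2$.

Without deletion and rounding, this reproduces (2) exactly.

**Theorem 3.1.** *Assume (6).*

*(i) If $\rho<1$, then on every regular input Algorithm 1 with $\ell=\lceil2m\rceil$ produces the reports and final weights of an $\varepsilon$-orbit. It holds $O(m(BK+Bn+Kn))$ numbers at any time and uses $O(m^2)$ matrix products per iteration. In particular,*
$$M^\star=O\big(m(BK+Bn+Kn)\log(1/\varepsilon)\big).$$

*(ii) For every $\rho$,*
$$M^\star=O\big(\min\{Kn+TB(K+n),\ KBn\}\log(1/\varepsilon)\big).$$

*Proof.* (i) Let $x^s$ be the state represented after $s$ iterations. Suppose that $x^0,\dots,x^s$ begin an $\varepsilon$-orbit, so that regularity applies to them.

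Since $0\in A$, every cell satisfies $\|\tilde x-x\|\le\|x\|$, and hence $\|2\tilde x-x\|\le3P$. Thus every record has $\|g_b^r\pm v_k^r\|\le4P$. A record that has been rescaled $j$ times has coefficients of modulus at most $2\rho^j$. Rounding toward zero preserves these bounds.

Before deletion, the new list represents $\Phi(x^s,\mu^s)$ exactly. A deleted record has been rescaled $\ell$ times, so deletion changes a cell by at most $8P\rho^\ell\le8P\varepsilon^2$. There are at most $T+1$ records, so rounding changes a cell by $O_P(\varepsilon^2)$. The total is at most $\varepsilon$, which completes the induction.

Every stored number has $O(\log(1/\varepsilon))$ bits. The remaining counts follow from (8) and (9).

(ii) Storing every cell, rounded to multiples of $\varepsilon^2$, gives the second bound. For the first, note that
$$x^1_{kb}=(1-\beta)x^0_{kb}+\beta(g_b^0,w_k,\zeta^0_{kb})$$
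on the exact orbit, so this state is described by three matrices. Store these and all later messages after the same rounding. The exact iteration on the stored data is an $\varepsilon$-orbit of the original input, and it can be recomputed when needed. ∎

**Remark 3.2.** Part (i) uses regularity only along the algorithm's own iterates, so it can be checked during a run. By Lemma 2.1,
$$|t|=\frac{\operatorname{dist}(x,A)}{\sqrt{1+\|\tilde h\|^2+\|\tilde w\|^2}}.$$
Multipliers are therefore small when the constraint violation is small relative to the projected weights and inputs. The guarantee bounds the error made in each iteration. It does not bound the distance to the exact orbit.

## 4 Persistent information in the copies

We now address O2.

**Theorem 4.1.** *Assume (6), and let $K,B\ge2$ and $T\ge6$. Then*
$$M^\star=\Omega\big(B(K+n)\min\{T,m,K,n\}\log(1/\varepsilon)\big).$$

The proof drives the layer close to the point $h=w=0$, where a cell's multiplier is almost equal to its $z$-coordinate. Messages can then prescribe the multipliers. We write data with small input pulses and read it with one unit pulse. The main difficulty is to show that no choice of errors can erase the data.

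Throughout this section, put
$$
\theta=\min\{\tau,1-\beta/2\},\qquad \sigma=\varepsilon^{1/2},\qquad \eta=\varepsilon^{1/16},\qquad I=[\theta-3\eta,\theta]\subseteq[-\tau,\tau].
$$
If $\tau\ge1-\beta/2$, then $\lambda_+(\theta)=-1$ and $|\lambda_-(\theta)|\le1$. Hence, in all cases,
$$\rho_0:=\max_\pm|\lambda_\pm(\theta)|=\min\{\rho,1\}\ge1/P.$$

### 4.1 Stability for prescribed multipliers

Given the messages, different rows $k$ evolve independently. Fix one row and collect its copies in $U=(h_b,w_b)_{b\le B}$.

For $t\in[-\tau,\tau]^B$, let $D(t)$ act on block $b$ by
$$(h,w)\mapsto\frac{(h+t_bw,\ w+t_bh)}{1-t_b^2}.$$
This map is symmetric, with eigenvalues $1/(1\mp t_b)\in[1/2,P]$. Let $E$ be the orthogonal projector that replaces every block by $(0,\frac1B\sum_bw_b)$. If the row has multipliers $t$, then (2) sends $U$ to $L(t)U+\beta(g_b,0)_b$, where
$$L(t)=\mathrm{Id}-\beta D(t)+\beta E(2D(t)-\mathrm{Id}).$$
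Since $2E-\mathrm{Id}$ is an isometry,
$$
\|L(t)-L(t')\|=\beta\|D(t)-D(t')\|\le2P^2\|t-t'\|_\infty.\tag{10}
$$

**Lemma 4.2.** *Every product of at most $T$ matrices $L(t)$ with $t\in I^B$ has norm at most $4P$.*

*Proof.* Write $D=D(\theta\mathbf 1)$ and $L=L(\theta\mathbf 1)$. The tuples with mean zero over $b$ and the tuples constant in $b$ form complementary orthogonal subspaces. Both are invariant under $D$ and $L$.

On the first subspace, $L=\mathrm{Id}-\beta D$. This map is symmetric, commutes with $D$, and has norm $\rho_0\le1$.

On the second subspace, write $(\tilde h,\tilde w)=D(h,w)$. Then
$$L(h,w)=(h,w)-\beta(\tilde h,-\theta\tilde h),\qquad D(\tilde h,-\theta\tilde h)=(\tilde h,0).$$
Thus $DLD^{-1}$ maps $(\tilde h,\tilde w)$ to $((1-\beta)\tilde h,\tilde w)$. Together, the two cases give $\|DLD^{-1}\|\le1$.

We have $\|D\|\|D^{-1}\|\le2P$. By (10), it follows that $\|DL(t)D^{-1}\|\le1+12P^3\eta$ for $t\in I^B$. The product therefore has norm at most $2P(1+12P^3\eta)^T\le4P$. ∎

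### 4.2 Writing and reading

Let $S=T-2$, $B'=\lfloor B/2\rfloor$ and $a=\theta-\eta$. Fix an integer $J$ with
$$1\le J\le\min\{(T-4)/2,\ m/16\}.$$
The *data* are vectors $y_{bj}\in\mathbb R^n$ with $\|y_{bj}\|\le1$ and numbers $\vartheta_{kbj}\in[a-\eta,a]$, for $k\le K$, $b\le B'$ and $1\le j\le J$. A *query* is a pair $(b^*,i)$ with $b^*\le B'$ and $i\le n$.

Extend the data to the other samples by
$$y_{b+B',j}=-y_{bj},\qquad \vartheta_{k,b+B',j}=\vartheta_{kbj}.$$
If $B$ is odd, give the last sample $y=0$ and $\vartheta=a$. Set $\vartheta_{kb0}=a$ for all cells.

The *planned multipliers* hold each value for two iterations:
$$p^s_{kb}=\vartheta_{kbj}\qquad\text{for }s\in\{S-2j-1,\ S-2j\},\quad 0\le j\le J.$$
Put $p^s_{kb}=a$ for the remaining $s\in\{1,\dots,S\}$, and $p^0=p^{S+1}=0$.

The input starts at $x^0=0$. Its messages are
$$
\zeta^s_{kb}=\frac{p_{kb}^{s+1}-p^s_{kb}}\beta\quad(0\le s\le S),\qquad
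g_b^{S-2j-1}=\frac{\sigma y_{bj}}\beta\quad(1\le j\le J),\qquad
g^S_{b^*}=\frac{e_i}\beta,\tag{11}
$$
with all other entries zero. The messages before iteration $S$ depend only on the data. The last two messages depend only on the query.

Finally, define
$$
\Lambda^\pm_{kbj}=\prod_{r=0}^{j-1}\lambda_\pm(\vartheta_{kbr})^2,\qquad
F_{kbj}=\tfrac12\Big(\lambda_+(\vartheta_{kbj})\Lambda^+_{kbj}-\lambda_-(\vartheta_{kbj})\Lambda^-_{kbj}\Big).
$$

**Lemma 4.3.** *The input (11) is regular. Each of its $\varepsilon$-orbits satisfies, for every $k$,*
$$W(x^T)_{ki}=-\frac{\beta\sigma}{2B}\sum_{j=1}^JF_{kb^*j}\,(y_{b^*j})_i+O_P(\varepsilon).$$

*Proof.* Fix an orbit and a row, and suppress $k$. As long as the multipliers $t^s$ exist and lie in $[-\tau,\tau]$,
$$
U^{s+1}=L(t^s)U^s+\beta(g^s_b,0)_b+d^s,\qquad\|d^s\|\le\sqrt B\,\varepsilon.\tag{12}
$$
For $s\le S$, equations (4) and (11) also give
$$
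|z_b^{s+1}-p_b^{s+1}|\le|z_b^s-p_b^s|+2|t_b^s-z_b^s|+\varepsilon.\tag{13}
$$

*Step 1: the multipliers follow the plan.* Let $\kappa=32P^8\varepsilon$. We show by induction on $s=1,\dots,S$ that the multipliers exist, that $t^s\in I^B$, and that
$$
\|U^s\|\le8P^3\sigma,\qquad|z_b^s-p_b^s|\le3s\kappa,\qquad|t_b^s-z_b^s|\le\kappa.\tag{14}
$$
At time $0$, all of $U^0,z^0,p^0,t^0$ vanish. Suppose that the claim holds at the positive times before $s$.

Before iteration $S$, each forcing term in (12) has norm at most $\sqrt B(\sigma+\varepsilon)\le2P\sigma$. There are at most $P$ such terms, so Lemma 4.2 gives the first inequality. The second follows from (13).

For $|t|\le\tau$, equation (3) now gives
$$|\phi(t)-t|\le\frac{P^2}{2}\|U^s\|^2\le\kappa.$$
Since $p_b^s\in[\theta-2\eta,\theta-\eta]$ and $(3P+1)\kappa\le\eta$, the interval $[z_b^s-\kappa,z_b^s+\kappa]$ lies in $I$. Moreover,
$$\phi(z_b^s-\kappa)\le z_b^s\le\phi(z_b^s+\kappa).$$
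This interval therefore contains the multiplier, and the induction is complete. One more use of (13) gives $z_b^{S+1}=O_P(\varepsilon)$.

*Step 2: the copies follow a linear system.* Define
$$\hat U^1=0,\qquad \hat U^{s+1}=L(p^s)\hat U^s+\beta(g_b^s,0)_b\quad(1\le s\le S).$$
Since $g^0=0$, we have $U^1-\hat U^1=d^0$. Furthermore,
$$U^{s+1}-\hat U^{s+1}=L(p^s)(U^s-\hat U^s)+\big(L(t^s)-L(p^s)\big)U^s+d^s.$$
By (10) and (14), the last two terms are $O_P(\varepsilon)$. Lemma 4.2 yields
$$U^{S+1}=\hat U^{S+1}+O_P(\varepsilon).$$

For $s\le S$, blocks $b$ and $b+B'$ of $\hat U^s$ are opposite, and an unpaired block is zero. Indeed, paired blocks have equal planned multipliers and opposite pulses, so the term containing $E$ vanishes at each iteration. Each block thus follows the recursion for $u^\pm$ in (4), with $v=0$.

The pulse $\sigma y_{bj}$ is multiplied once by $\lambda_\pm(\vartheta_{bj})$, and then twice by each $\lambda_\pm(\vartheta_{br})$ with $r<j$. The query pulse enters only $h$. Consequently, the blocks of $\hat U^{S+1}$ satisfy
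$$
\hat w_b=\sigma\sum_{j=1}^JF_{bj}y_{bj},\qquad\sum_b\hat w_b=0,\qquad\hat h_b=\mathbf 1_{\{b=b^*\}}e_i+O_P(\sigma).
$$
The error bound here, and the bound $\hat w_b=O_P(\sigma)$, follow from Lemma 4.2.

*Step 3: the last iteration reveals the queried copy.* Consider the cells of $x^{S+1}$, and recall that $\sigma^2=\varepsilon$.

If $b\ne b^*$, then $z_b$ and $\phi(0)=w_b^\top h_b$ are both $O_P(\varepsilon)$. Since $\phi'\ge1$, the multiplier exists and is $O_P(\varepsilon)$.

If $b=b^*$, then $\phi(0)=(\hat w_{b^*})_i+O_P(\varepsilon)$. Thus the multiplier exists and is $O_P(\sigma)$. Between zero and this multiplier,
$$\phi'(t)=1+\frac{\|u^+\|^2}{2(1-t)^3}+\frac{\|u^-\|^2}{2(1+t)^3}=2+O_P(\sigma),$$
because $\|u^\pm\|^2=1+O_P(\sigma)$. It follows that
$$t_{b^*}=-\tfrac12(\hat w_{b^*})_i+O_P(\varepsilon),\qquad\tilde h_{b^*}=e_i+O_P(\sigma).$$

By (2) and Lemma 2.1, the exact step adds $\frac\beta B\sum_bt_b\tilde h_b$ to the mean weight. That mean is $O_P(\varepsilon)$ at time $S+1$ by Step 2, which proves the stated formula.

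All multipliers found above lie in $[-\tau,\tau]$. All cells up to time $T-1$ have norm at most $2$, and all message entries satisfy $\|(g_b^s,\zeta^s_{kb})\|\le2/\beta\le P$. The input is therefore regular. ∎

**Lemma 4.4.** *Regard $F_{kbj}$ as a function of $\vartheta=\vartheta_{kbj}\in[a-\eta,a]$, with the other data fixed. Then*
$$\frac{\partial F_{kbj}}{\partial\vartheta}\le-\frac\beta{16}\,\varepsilon^{1/8}.$$

*Proof.* Both $\Lambda^+$ and $\Lambda^-$ are nonnegative, which is the reason for holding each multiplier twice. Hence
$$
-\frac{\partial F}{\partial\vartheta}=\frac\beta2\Big(\frac{\Lambda^+}{(1-\vartheta)^2}+\frac{\Lambda^-}{(1+\vartheta)^2}\Big)\ge\frac\beta8\max\{\Lambda^+,\Lambda^-\}.
$$
Choose the sign for which $|\lambda_\pm(\theta)|=\rho_0$. Since $|\lambda_\pm'|\le2P^2$ on $I$, we have, throughout $[a-\eta,a]$,
$$|\lambda_\pm|\ge\rho_0-4P^2\eta\ge\rho_0(1-4P^3\eta).$$
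The corresponding product is at least $\rho_0^{2J}(1-4P^4\eta)\ge\rho_0^{2J}/2$. Finally, $\rho_0^{2J}\ge\varepsilon^{1/8}$, because either $\rho_0=1$, or $\rho_0^m=\varepsilon$ and $J\le m/16$. ∎

### 4.3 Proof of Theorem 4.1

Run an $M$-bit implementation on (11), and let $\mathcal M$ be its memory just before iteration $S$. From $\mathcal M$ and the random string, the run can be completed for any query $(b,i)$.

Put $R_k=-\frac{2B}{\beta\sigma}\widehat W_{ki}$. By Lemma 4.3, for any fixed data and query, with probability at least $2/3$,
$$
R_k=\sum_{j=1}^JF_{kbj}(y_{bj})_i+O_P(\varepsilon^{1/2})\qquad\text{for all }k.\tag{15}
$$
Let $q=\lfloor1/\eta\rfloor$. We encode an array $\xi$ of symbols from $\{0,\dots,q-1\}$ in two ways.

*Encoding in the multipliers.* Take $J=J_1=\lfloor\min\{n,(T-4)/2,m/16\}\rfloor$ and
$$y_{bj}=e_j,\qquad\vartheta_{kbj}=a-\eta\,\xi_{kbj}/q.$$
The query $(b,j)$ gives $R_k=F_{kbj}+O_P(\varepsilon^{1/2})$.

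Suppose that the symbols with third index smaller than $j$ are known. By Lemma 4.4, the $q$ possible values of $F_{kbj}$ are then separated by at least
$$\frac\beta{16}\varepsilon^{1/8}\frac\eta q\ge\frac\beta{16}\varepsilon^{1/4}.$$
For large $C_0$, this exceeds twice the error in (15). Hence $\xi_{kbj}$ can be decoded. This encoding holds $KB'J_1$ symbols.

*Encoding in the inputs.* Take $J=J_2=\lfloor\min\{K-1,(T-4)/2,m/16\}\rfloor$ and
$$(y_{bj})_i=\frac{\xi_{bji}}{q\sqrt n},\qquad\vartheta_{kbj}=\begin{cases}a-\eta&\text{if }k=j,\\a&\text{otherwise.}\end{cases}$$
All coefficients $F$ are now known. For $r<j\le J$ we have $F_{jbr}=F_{Kbr}$, because rows $j$ and $K$ have the same values of $\vartheta$ up to index $r$. The query $(b,i)$ therefore gives
$$R_j-R_K=\sum_{r\ge j}(F_{jbr}-F_{Kbr})(y_{br})_i+O_P(\varepsilon^{1/2}).$$

By Lemma 4.4, $|F_{jbj}-F_{Kbj}|\ge\frac\beta{16}\varepsilon^{1/8}\eta$. Suppose that the symbols with second index larger than $j$ are known. The $q$ possible values of the sum are then separated by at least $\beta\varepsilon^{1/4}/(16\sqrt n)$. Hence $\xi_{bji}$ can be decoded. This encoding holds $nB'J_2$ symbols.

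*Counting.* In either encoding, the symbols can be ordered as $\xi_1,\dots,\xi_N$ so that each can be decoded, with probability at least $2/3$, from $\mathcal M$, the random string $\omega$ and its predecessors. Choose the symbols independently and uniformly.

Fano's inequality [13] states that a $q$-valued variable which can be guessed with error probability at most $\delta$ has conditional entropy at most $1+\delta\log_2q$. Thus
$$H(\xi_l\mid\mathcal M,\omega,\xi_1,\dots,\xi_{l-1})\le1+\tfrac13\log_2q\le\tfrac12\log_2q.$$
By the chain rule,
$$M\ge H(\mathcal M\mid\omega)\ge H(\xi)-H(\xi\mid\mathcal M,\omega)\ge\tfrac12N\log_2q.$$

We have $\log_2q=\Omega(\log(1/\varepsilon))$ and $B'\ge B/3$. Moreover, $J_1$ and $J_2$ are both $\Omega(\min\{T,m,K,n\})$, because $K\ge2$, $T\ge6$ and $m\ge16$. Averaging the bounds from the two encodings proves the theorem. ∎

## 5 The memory threshold

**Corollary 5.1.** *Assume (6), with $K,B\ge2$ and $T\ge6$. If $B\ge\min\{K,n\}$, then*
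$$M^\star=\Theta\big(B(K+n)\min\{T,m,K,n\}\log(1/\varepsilon)\big).$$
*For any $B\ge2$, if $\min\{T,m\}\ge\min\{K,n\}$, then $M^\star=\Theta(KBn\log(1/\varepsilon))$.*

*Proof.* We always have $KBn\le B(K+n)\min\{K,n\}\le2KBn$. If $B\ge\min\{K,n\}$, then also $Kn\le B(K+n)$. Combine these inequalities with Theorems 3.1 and 4.1. ∎

**Example 5.2 (standard DR).** Let $\beta=1$, so that $\rho=\tau/(1-\tau)$. Take $K=B=T=n$ large, $P=n$ and $\varepsilon=n^{-C_0}$.

| Multiplier bound | Optimal memory in bits |
|---|---|
| fixed $\tau\in(0,1/2)$ | $\Theta(n^2\log^2n)$, with constants depending on $\tau$ |
| $\tau=1/2-\delta$, where $0<\delta\le1/4$ | $\Theta\big(n^2\min\{n,\delta^{-1}\log n\}\log n\big)$ |
| fixed $\tau\in[1/2,1)$ | $\Theta(n^3\log n)$ |

In the last row, storing every copy is optimal up to a constant factor. The fused cyclic projections of [1] use $O(n^2)$ numbers, however many iterations are run.

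**Example 5.3 (increasing the accuracy).** For fixed $\beta$ and $\tau>0$, we have $m\to\infty$ as $\varepsilon\to0$. Theorem 4.1 then requires $\Omega(B(K+n)\min\{T,K,n\})$ numbers of $\log(1/\varepsilon)$ bits each. Thus no constant number of matrices can serve for all dimensions and accuracies, even when the multipliers are small.

**Example 5.4 (choosing the relaxation).** By (5), no relaxation gives $\rho<\tau$. Equality holds at $\beta=1-\tau^2$, where $\lambda_\pm(\tau)=\mp\tau$. For a given multiplier bound, this choice minimizes $m$. At the other extreme, the Peaceman–Rachford method ($\beta=2$) has $m=\infty$ for every $\tau>0$.

## 6 Conclusion and future outlook

We have answered the fusion question of [1] for Douglas–Rachford in the streaming model. Below the threshold $\tau=1-\beta/2$, a history logarithmic in $1/\varepsilon$ replaces the copies. At and above it, a long enough run can force the layer to retain as much information as the copies hold, up to a constant factor.

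The results have the following limitations.

- The lower bound needs each message to be read only once. A program that replays a whole network on a fixed batch can regenerate the messages, and is not covered.
- The hard inputs are worst-case inputs with small weights. We realize them with a purpose-built neighboring constraint, and do not show that they occur in a standard ReLU network.
- The constant $C_0$ is large, and we have not optimized it.
- For $B<\min\{K,n\}$, the bounds can differ by a factor of order $\min\{K,n\}/B$.

We report no experiments. Measuring the multipliers that arise in training would show which window Algorithm 1 needs in practice.

## A The bilinear projection

*Proof of Lemma 2.1.* For $|t|<1$, the function
$$\tilde x\mapsto\tfrac12\|\tilde x-x\|^2+t(\tilde z-\tilde w^\top\tilde h)$$
is a strictly convex quadratic. Its unique minimizer satisfies $\tilde h=h+t\tilde w$, $\tilde w=w+t\tilde h$ and $\tilde z=z-t$. Adding and subtracting the first two equations gives $\tilde u^\pm=u^\pm/(1\mp t)$.

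Since $\tilde w^\top\tilde h=(\|\tilde u^+\|^2-\|\tilde u^-\|^2)/4$, the minimizer lies in $A$ exactly when $\phi(t)=z$. On $A$, the function equals half the squared distance to $x$. The minimizer is therefore the unique projection. ∎

## B Scope of the streaming model

### B.1 Swapping the two sets

Let $C$ be the second constraint set, and consider the iteration
$$\hat x=\Pi_C(x),\qquad y=2\hat x-x,\qquad x^+=x+\beta(\Pi_Ay-\hat x).$$
Substitution gives
$$y^+=y+\beta\Big(\hat x+\frac2\beta(\hat x^+-\hat x)-\Pi_Ay\Big).$$
The weight part of $\hat x$ is $W(x)=W(y)$, and that of $\hat x^+$ is $W(y)+\beta(W(\Pi_Ay)-W(y))$. Hence the weight part of $\hat x+\frac2\beta(\hat x^+-\hat x)$ is $W(2\Pi_Ay-y)$. Thus $y$ follows (2), with the remaining coordinates of this point as its message.

### B.2 Messages from a fixed constraint set

**Proposition B.1.** *For every regular input, there is a two-set feasibility problem containing the layer, with sets independent of the iteration, on which DR delivers exactly the given messages. This remains true when the layer follows an $\varepsilon$-orbit.*

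*Proof.* Add a variable $c\in\mathbb R^T$, indexed from $0$ and initialized at $0$. The first set requires $x_{kb}\in A$ for all cells, and $c=0$. The second set requires weight consensus and, for some $r\in\{0,\dots,T-1\}$,
$$h_{kb}=g_b^r,\qquad z_{kb}=\zeta^r_{kb},\qquad c=\gamma_re_r,\qquad\text{where }\gamma_r^2=17P^6(1+\beta r/T).$$

Suppose that iterations $0,\dots,s-1$ selected the options $0,\dots,s-1$. Then $c=\beta\sum_{r<s}\gamma_re_r$, and its reflection through the first set is $-c$. The squared distance from $-c$ to $\gamma_re_r$ is
$$\|c\|^2+\gamma_r^2\big(1+2\beta\,\mathbf 1_{\{r<s\}}\big).$$
This is smallest at $r=s$, by a margin of at least $17P^6\beta/T\ge17P^4$.

The reflected cells have norm at most $3P$, and the message entries have norm at most $P$. The $h$- and $z$-coordinates therefore contribute between $0$ and $16KBP^2\le16P^4$ to each squared distance. The weights contribute the same amount for every $r$. Hence iteration $s$ selects option $s$, and the claim follows by induction. ∎
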